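# A Short Convergence Proof for Nonlinear MCMC

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Vuckovic's total variation convergence theorem for nonlinear MCMC with $N$ auxiliary particles [1]. The three terms of the bound come from one telescoping identity. No propagation of chaos theorem is needed, and no drift condition on the nonlinear kernel. The proof also controls a covariance that the original argument omits. For both samplers considered in [1], the particle error is $\mathcal O(1/N)$.

## 1 Introduction

A Bayesian prediction is an integral against a posterior $\pi$, and its accuracy depends on the samples used to compute it. When $\pi$ has several modes, an ordinary Markov chain can remain in one of them for a long time. Nonlinear MCMC [2] lets the chain jump to locations found by an auxiliary chain that explores more easily.

Vuckovic [1] studied a version with $N$ auxiliary chains running in parallel. His main theorem bounds the distance to $\pi$ in terms of $N$ and the number of steps $n$. It is deduced from a long-time theorem for a mean field chain and a uniform propagation of chaos theorem, each proved by two inductions. This paper obtains the bound directly, by summing the errors made in single steps.

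### 1.1 Contributions

- We prove [1, Theorem 1] from a subset of its hypotheses, with a geometric rate that is at least as good. The only result we import is Harris' theorem for linear kernels, which is also the starting point of [1].
- We repair a step of the original argument that treats two dependent variables as independent. The step is harmless if the jump ignores the current state. Otherwise it loses a covariance, and an example shows that this covariance can dominate the error.
- We check the hypotheses for the Boltzmann-Gibbs and accept-reject samplers in a few lines each.

### 1.2 Background

**Nonlinear MCMC.** The kernels studied here are due to Andrieu, Jasra, Doucet and Del Moral [2], who drive the jumps by the history of one auxiliary chain. For algorithms of that type, Atchadé and Wang [5] obtain total variation rates of $\mathcal O(n^{-1})$ for importance resampling and $\mathcal O(n^{-1/2})$ for interacting tempering. The closest work to ours is [1], which supplies the setting, the hypotheses and the statement, and which relies on particle estimates from [4]. Wasserstein bounds for particles interacting through their own empirical measure appear in [6, 7].

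**Sources of the Techniques.** The tools we combine are classical. Summing one-step errors against a contraction is standard in Markov chain perturbation theory [8, 9] and for particle systems [4]. Our covariance estimate uses the martingale decomposition behind the Efron-Stein inequality [10, Section 3.1]; see [11] for a related covariance identity. Lemma 3 adapts the two-scale comparison used in inverse theorems for Bernstein polynomials [12]. The importance sampling bound in Appendix D is [13, Theorem 2.1] up to its constant, and we include a proof.

### 1.3 Common Notation

We write $\mathcal P(\mathbb R^d)$ for the Borel probability measures, $\mu(f)$ for $\int f\,d\mu$, and $\mu K$ and $Kf$ for the usual actions of a kernel. The empirical measure of $y=(y^1,\dots,y^N)$ is $m(y):=\frac1N\sum_i\delta_{y^i}$. The total variation norm of a signed measure is $\|\sigma\|:=\sup_{|f|\le1}|\sigma(f)|$. For a signed kernel, $\|S\|:=\sup_x\|S(x,\cdot)\|$.

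## 2 Nonlinear MCMC

### 2.1 Jump Interaction Kernels

Fix Markov kernels $K$ and $Q$, a family of Markov kernels $J_\eta$ indexed by $\eta\in\mathcal P(\mathbb R^d)$, and $\varepsilon\in\,]0,1[$. We take $J_\eta(x,\cdot)$ to be jointly measurable in $(\eta,x)$, and set
$$K_\eta:=(1-\varepsilon)K+\varepsilon J_\eta .$$

**Interacting Particle System.** Start from independent $Y_0^i\sim\eta_0$ and $X_0^i\sim\mu_0$, for $i=1,\dots,N$. Using fresh randomness for each draw, sample
$$Y_n^i\sim Q(Y_{n-1}^i,\cdot),\qquad \eta_n^N:=m(Y_n^1,\dots,Y_n^N),\qquad X_n^i\sim K_{\eta_n^N}(X_{n-1}^i,\cdot).$$
We denote the law of $Y_n^1$ by $\eta_n=\eta_0Q^n$ and the law of $X_n^1$ by $\mu_n^N$.

### 2.2 Application to MCMC

Throughout, the target $\pi$ and the auxiliary target $\eta^\star$ satisfy
$$\pi K=\pi,\qquad \eta^\star Q=\eta^\star,\qquad \pi J_{\eta^\star}=\pi .$$
In the two examples from [1, 2], these measures have positive densities and $G:=\pi/\eta^\star$.

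**Boltzmann-Gibbs Interaction.** Here $J^{BG}_\eta f(x):=\eta(Gf)/\eta(G)$, so $J^{BG}_{\eta^\star}(x,\cdot)=\pi$.

**Accept-Reject Interaction.** With $\alpha(x,y):=1\wedge\frac{G(y)}{G(x)}$, put
$$J^{AR}_\eta f(x):=f(x)+\int[f(y)-f(x)]\,\alpha(x,y)\,\eta(dy).$$
Invariance holds because $\pi(x)\eta^\star(y)\alpha(x,y)$ is symmetric in $x$ and $y$.

## 3 Convergence Analysis

The hypotheses are listed in Appendix A. They ask that $K$ and $Q$ be geometrically ergodic and that $\eta\mapsto J_\eta$ be Lipschitz. They also ask that replacing $\eta$ by $N$ independent samples bias $J_\eta$ by at most $\frac cN\mathcal R_0(1/N)$. As in [1], there are two cases. In **Case 1**, $J_\eta(x,\cdot)$ does not depend on $x$. In **Case 2** it may depend on $x$, and $K$ is a strict contraction in total variation.

The influence of one auxiliary particle is measured by
$$\omega_N:=\sup\big\{\|J_{m(y)}-J_{m(y')}\| \;:\; y,y'\in(\mathbb R^d)^N\text{ differ in one particle}\big\}.$$

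**Theorem 1 (Convergence of Nonlinear MCMC).** *Under Assumptions 1–3, there exist $C_1,C_2,C_3>0$, $\rho\in\,]0,1[$ and $\mathcal R:[0,\infty[\,\to[1,\infty[$ such that, for all $n\ge0$ and $N\ge1$,*
$$\|\mu_n^N-\pi\|\le C_1\frac1N\mathcal R(1/N)+C_2\rho^n+C_3n\rho^n .$$
*In Case 1 one may take $\mathcal R=\mathcal R_0$. In Case 2 one may take $\mathcal R(1/N)=\mathcal R_0(1/N)+(N\omega_N)^2$, and*
$$N\omega_N\le 2+4c\,\lceil\log_2N\rceil\max_{M\le N}\mathcal R_0(1/M).\tag{1}$$

Three remarks compare this with [1].

- The rate $\rho$ is given in (6). It never exceeds the rate proved in [1], and it is below $1$ without any extra condition.
- The statement of [1, Theorem 1] asserts that some $\mathcal R$ exists, and its proof takes $\mathcal R=\mathcal R_0$. We recover that choice in Case 1. After enlarging $C_1$, we also recover it in Case 2 whenever $N\omega_N$ is bounded. This includes $J^{AR}$ and every $J$ that is Lipschitz in unweighted total variation.
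- For general $J$ in Case 2, the choice $\mathcal R=\mathcal R_0$ is false (Appendix E). For nondecreasing $\mathcal R_0$, our particle term is at worst $\mathcal O(\log^2N/N)$. We do not claim that this power of the logarithm is optimal.

**Corollary 1.** *Suppose that Assumption 1 holds. Let $J=J^{BG}$ with $G$ bounded, or let $J=J^{AR}$ with $K$ a strict contraction in total variation. Then, for some $\rho<1$,*
$$\|\mu_n^N-\pi\|\le C_1/N+C_2\rho^n+C_3n\rho^n .$$

### 3.1 Long-Time Bounds

We compare each step of the algorithm with the deterministic kernel $P_k:=K_{\eta_k}$. Define
$$e_k:=\mu_k^N-\mu_{k-1}^NP_k,\qquad d_k:=\pi P_k-\pi,\qquad P_{k,n}:=P_{k+1}\cdots P_n,$$
with $P_{n,n}$ the identity. Then $\mu_k^N-\pi=(\mu_{k-1}^N-\pi)P_k+e_k+d_k$, and therefore
$$\mu_n^N-\pi=\sum_{k=1}^ne_kP_{k,n}\;+\;(\mu_0-\pi)P_{0,n}\;+\;\sum_{k=1}^nd_kP_{k,n}.\tag{2}$$
These three terms give the three terms of Theorem 1, in the same order. The last two are small because $P_{k,n}$ contracts measures of mass zero (Appendix B) and $d_k$ decays geometrically.

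### 3.2 Large-Particle Bounds

Only $e_k$ depends on $N$. It consists of the bias of $J_{\eta_k^N}$, which is bounded by hypothesis, and a covariance. The covariance arises because $X^1_{k-1}$ may have been copied from a particle that contributes to $\eta_k^N$. It is missing from the identity $\mu_k^N=\mathbb E[\mu_{k-1}^NK_{\eta_k^N}]$ used in [1, Appendix F].

Appendix C shows that the covariance vanishes in Case 1 and is $\mathcal O(N\omega_N^2)$ in Case 2. Joint laws of several primary particles play no part in Theorem 1, and we make no claim about them.

## 4 Conclusion

The convergence theorem follows from identity (2), a contraction bound and a one-step error bound. Since $d_k$ is evaluated at $\pi$, no moment of the primary chain has to be controlled over time. Since the auxiliary paths are independent, their correlation with the primary chain can be estimated one path at a time.

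## Appendix A: Notation & Assumptions

### A.1 Norms

For a weight $U\ge1$, a signed measure $\sigma$ and a signed kernel $S$, let
$$\|\sigma\|_U:=\sup_{|f|\le U}|\sigma(f)|,\qquad \|S\|_U:=\sup_x\frac{\|S(x,\cdot)\|_U}{U(x)},\qquad \tau_U(S):=\sup_{\sigma(1)=0,\ \|\sigma\|_U\le1}\|\sigma S\|_U .$$
The subscript is dropped when $U\equiv1$. The definitions give $\|\sigma\|\le\|\sigma\|_U$ and $\|\sigma S\|_U\le\|\sigma\|_U\|S\|_U$. The contraction coefficient $\tau_U(S)$ is subadditive, is at most $\|S\|_U$, and vanishes when $S(x,\cdot)$ does not depend on $x$.

### A.2 Assumptions

Let $P$ be a Markov kernel and let $V:\mathbb R^d\to[0,\infty[$ be measurable. The pair $(P,V)$ satisfies *drift and minorization* if there are $a,\zeta\in\,]0,1[$, $b>0$, $r>2b/(1-a)$ and $\chi\in\mathcal P(\mathbb R^d)$ such that
$$PV\le aV+b,\qquad P(x,\cdot)\ge\zeta\chi\ \text{ whenever }V(x)\le r .$$

**Harris' Theorem** [3, Theorems 1.2, 1.3 and 3.2]. *Such a kernel $P$ has a unique invariant probability measure, and this measure integrates $V$. Moreover, $\tau_{1+\beta V}(P)\le\gamma$ for some $\beta>0$ and $\gamma\in\,]0,1[$.*

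**Assumption 1 (Ergodicity).** The pairs $(K,V)$ and $(Q,U)$ satisfy drift and minorization, and $\mu_0(V),\eta_0(U)<\infty$. With $\beta,\gamma$ the constants for $K$, we have $W:=1+\beta V\le U$.

In particular $\pi(W)<\infty$. Since $U\ge1$, every weight $1+\beta'U$ with $\beta'>0$ is comparable to $U$. Harris' theorem for $Q$ therefore gives $D<\infty$ and $\delta\in\,]0,1[$ with
$$\|\eta_n-\eta^\star\|_W\le D\delta^n.\tag{3}$$
Any $D$ and $\delta$ with this property may be used below.

**Assumption 2 (Lipschitz Regularity).** For all $n\ge1$, we have $\|J_{\eta_n}-J_{\eta^\star}\|_W\le C_J\|\eta_n-\eta^\star\|_W$.

**Assumption 3 (Bias).** There are $c\ge0$ and $\mathcal R_0:[0,\infty[\,\to[1,\infty[$ such that
$$\big\|\mathbb E_{Y\sim\eta^{\otimes N}}J_{m(Y)}-J_\eta\big\|\le B_N:=\frac cN\mathcal R_0(1/N)\quad\text{for all }N\ge1,\tag{4}$$
in one of the following situations.

- **Case 1:** $J_\eta(x,\cdot)$ never depends on $x$, and (4) holds for $\eta\in\{\eta_1,\eta_2,\dots\}$.
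- **Case 2:** $\tau(K)<1$, and (4) holds for all $\eta\in\mathcal P(\mathbb R^d)$.

The conditions of [1, Theorem 1] are those of [1, Theorems 2 and 3]. Our Assumptions 1 and 2 are contained in the hypotheses of the first of these, whose uniform drift condition on $K_\eta$ we do not use. Our Assumption 3 is contained in the hypotheses of the second, with block size $q=1$. Normalizing test functions by their oscillation, as is done there, changes $c$ by a factor of $2$.

## Appendix B: Long-Time Convergence

Set $\theta:=1-\varepsilon$ in Case 1 and $\theta:=\varepsilon+(1-\varepsilon)\tau(K)$ in Case 2. Set also $L:=\varepsilon C_JD$. Subadditivity of $\tau$, Assumption 2 and (3) give
$$\tau(K_\eta)\le\theta<1\ \text{ for all }\eta,\qquad \|P_k-K_{\eta^\star}\|_W\le L\delta^k.\tag{5}$$
Define
$$\lambda:=\tau_W(K_{\eta^\star}),\qquad \rho:=\max\{\delta,\min(\theta,\lambda)\}<1,\qquad A:=e^{L/(1-\delta)}.\tag{6}$$

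For comparison, the proof in [1] gives the rate $\max(\delta,\lambda')$. There $\lambda'=(1-\varepsilon)\gamma$ in Case 1 and $\lambda'=(1-\varepsilon)\gamma+\varepsilon\|J_{\eta^\star}\|_W$ in Case 2. Subadditivity of $\tau_W$ shows that $\lambda\le\lambda'$.

**Lemma 1.** *If $\sigma(1)=0$ and $0\le k\le n$, then*
$$\|\sigma P_{k,n}\|\le\theta^{n-k}\|\sigma\|\qquad\text{and}\qquad\|\sigma P_{k,n}\|\le A\rho^{n-k}\|\sigma\|_W .$$

*Proof.* Markov kernels preserve mass, so the first bound follows from (5). It implies the second if $\theta\le\rho$. Otherwise $\lambda\le\rho$, and (5) gives
$$\tau_W(P_j)\le\lambda+L\delta^j\le\rho\,(1+L\delta^{j-1}).$$
Multiply over $k<j\le n$ and use $\prod_{j\ge1}(1+L\delta^{j-1})\le A$. ∎

## Appendix C: Large-Particle Convergence

### C.1 Results

Let $\kappa:=\varepsilon/(1-\theta)$.

**Lemma 2.** *For every $k\ge1$, we have $\|e_k\|\le\varepsilon B_N$ in Case 1 and $\|e_k\|\le\varepsilon(B_N+\kappa N\omega_N^2)$ in Case 2.*

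*Proof.* The auxiliary paths $Z^i:=(Y^i_j)_{j\ge0}$ are independent. Given all of them, $X_j^1$ has law $\nu_j:=\mu_0K_{\eta_1^N}\cdots K_{\eta_j^N}$. Put $\nu:=\nu_{k-1}$ and $H:=J_{\eta_k^N}$. Since $\mu_j^N=\mathbb E\nu_j$,
$$e_k=\varepsilon\,(\mathbb E\nu)(\mathbb EH-J_{\eta_k})+\varepsilon\,\Gamma,\qquad \Gamma:=\mathbb E[\nu H]-(\mathbb E\nu)(\mathbb EH).$$
By (4), the first term has norm at most $\varepsilon B_N$. In Case 1, $\mu H$ is the same for every probability measure $\mu$, so $\Gamma=0$.

In Case 2, change one path and mark the resulting quantities with primes. Then $\|H-H'\|\le\omega_N$. Also,
$$\nu_j-\nu_j'=(\nu_{j-1}-\nu_{j-1}')K_{\eta_j^N}+\varepsilon\,\nu_{j-1}'\big(J_{\eta_j^N}-J_{(\eta_j^N)'}\big).$$
Hence $\|\nu_j-\nu_j'\|\le\theta\|\nu_{j-1}-\nu_{j-1}'\|+\varepsilon\omega_N$. As $\nu_0=\nu_0'$, this gives $\|\nu-\nu'\|\le\kappa\omega_N$.

Let $\mathbb E_i$ denote integration over $Z^{i+1},\dots,Z^N$, and let $\Delta_i:=\mathbb E_i-\mathbb E_{i-1}$. Each $\Delta_i$ is an average of differences caused by changing path $i$. Thus $\|\Delta_i\nu\|\le\kappa\omega_N$ and $\|\Delta_iH\|\le\omega_N$. Moreover,
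$$\Gamma=\sum_{i,j=1}^N\mathbb E[(\Delta_i\nu)(\Delta_jH)]=\sum_{i=1}^N\mathbb E[(\Delta_i\nu)(\Delta_iH)],\tag{7}$$
because a term with $i\ne j$ vanishes on integrating over $Z^{\max(i,j)}$. Therefore $\|\Gamma\|\le\kappa N\omega_N^2$. ∎

For $J^{AR}$, the bound $\omega_N\le2/N$ is immediate from the definition. The next lemma is needed only to estimate $\omega_N$ for an abstract $J$.

**Lemma 3.** *In Case 2, inequality (1) holds.*

*Proof.* Let $N\ge2$ and $M:=\lceil N/2\rceil$, and let $y,y'\in(\mathbb R^d)^N$ differ in one particle. Draw $M$ independent uniform indices from $\{1,\dots,N\}$. The corresponding entries of $y$ and of $y'$ are i.i.d. samples from $m(y)$ and from $m(y')$. These two samples differ in $M/N$ places on average. Applying (4) to each gives
$$\omega_N\le2B_M+\frac MN\,\omega_M,\qquad\text{so}\qquad N\omega_N\le M\omega_M+4c\,\mathcal R_0(1/M).$$
After $\lceil\log_2N\rceil$ halvings we reach $\omega_1\le2$. ∎

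### C.2 Proof of Theorem 1

The measures $e_k$, $d_k$ and $\mu_0-\pi$ have mass zero. Since $d_k=\pi(P_k-K_{\eta^\star})$, (5) gives $\|d_k\|_W\le L\pi(W)\rho^k$. Apply the first bound of Lemma 1 to the first sum in (2), and the second bound to the other terms:
$$\|\mu_n^N-\pi\|\le\frac{\sup_k\|e_k\|}{1-\theta}+A\|\mu_0-\pi\|_W\,\rho^n+AL\pi(W)\,n\rho^n .$$
By Lemma 2, the first term is at most $\kappa\max(c,\kappa)\frac1N\mathcal R(1/N)$ with the stated $\mathcal R$. Away from the points $1/N$, set $\mathcal R:=\mathcal R_0$. Lemma 3 gives (1). ∎

**Remark.** The particle error tends to zero whenever $B_N\to0$, even if $\mathcal R_0$ is unbounded near $0$. In Case 2, replace $J_\eta$ by $\mathbb E_{Y\sim\eta^{\otimes M}}J_{m(Y)}$ in the definitions of $H$ and $\nu$. This moves $H$ by at most $B_M$ and, by the recursion in Lemma 2, moves $\nu$ by at most $\kappa B_M$. The coupling in Lemma 3 shows that the new family has $\omega_N\le2M/N$. Hence $\|\Gamma\|\le2(1+\kappa)B_M+4\kappa M^2/N$, and we may take $M=\lceil N^{1/3}\rceil$.

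## Appendix D: Analysis of the Kernels $J^{BG}$ and $J^{AR}$

We prove Corollary 1 by checking Assumptions 2 and 3 with $\mathcal R_0\equiv1$.

### D.1 Analysis of $J^{BG}$

This is Case 1. The numbers $\eta_n(G)$ are positive and converge to $1$ by (3). Hence $g:=\sup_n\|G\|_\infty/\eta_n(G)$ is finite. The identity
$$J_\eta f-\pi(f)=\frac{(\eta-\eta^\star)\big(G\,(f-\pi(f))\big)}{\eta(G)}$$
gives Assumption 2 with $C_J=g\,(1+\pi(W))$.

For the bias, fix $\eta=\eta_n$ and $|f|\le1$. Put
$$w:=G/\eta(G),\qquad \bar f:=f-J_\eta f,\qquad S:=m(Y)(w\bar f),\qquad T:=m(Y)(w).$$
Then $\mathbb ES=0$ and $\mathbb ET=1$, and
$$J_{m(Y)}f-J_\eta f=\frac ST=S+S(1-T)+\frac ST(1-T)^2 .$$
Both $|\bar f|$ and $|S/T|$ are at most $2$. By independence of the samples,
$$\Big|\mathbb E\frac ST\Big|\le\frac{|\eta(w^2\bar f)|}N+\frac{2\eta(w^2)}N\le\frac{4g}N .$$
So (4) holds with $c=4g$. ∎

### D.2 Analysis of $J^{AR}$

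This is Case 2. If $|f|\le W$, then $|f(y)-f(x)|\,\alpha(x,y)\le2W(x)W(y)$. This gives Assumption 2 with $C_J=2$, as in [2, Proposition 5.3]. The map $\eta\mapsto J^{AR}_\eta$ is affine, so (4) holds with $c=0$. Then $N\omega_N\le2$ by (1), and $\mathcal R(1/N)\le5$. ∎

## Appendix E: The Covariance Cannot Be Omitted

This appendix is not used in the proof of Theorem 1. It shows that no argument can give $\mathcal R=\mathcal R_0$ throughout Case 2.

**Proposition 1.** *There is a system satisfying the hypotheses of [1, Theorems 2 and 3] in Case 2, with $\mathcal R_0\equiv1$, whose mean field law $\mu_0P_{0,n}$ equals $\pi$ for all $n$ and for which*
$$N\inf_{n\ge2}\|\mu_n^N-\pi\|\to\infty\qquad\text{as }N\to\infty .$$

*Proof.* On $\mathbb R$, let $\mu_0=\eta_0=\eta^\star=\pi$ have density $(1+|x|)^{-3}$. Let $K(x,\cdot):=\pi$ and $Q(x,\cdot):=\frac12(\delta_x+\pi)$. With $a_x:=e^{-x^2}$, define
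$$h_x(t):=t\log\frac{1+a_x}{t+a_x},\qquad J_\eta(x,\cdot):=\tfrac12(\eta+\pi)+h_x(\eta\{x\})\,(\delta_0-\pi).$$
On $[0,1]$, the function $h_x$ is concave and satisfies
$$0\le h_x(t)\le t\log(1/t)<\tfrac12,\qquad -1\le h_x'(t)\le1+x^2 .$$
Hence $J_\eta$ is a Markov kernel. Since $\pi$ has no atoms, $J_\pi(x,\cdot)=\pi$, and so $\mu_0P_{0,n}=\pi$.

*Ergodicity and regularity.* Assumption 1 holds with $V=1+|x|$ and $U=W^{3/2}$, and $\tau(K)=0$. The bound $K_\eta V\le\pi(V)+\eta(V)+1$ gives the uniform drift condition of [1] on sets where $\eta(U)$ is bounded. Next, $|\eta\{x\}-\eta'\{x\}|\le\|\eta-\eta'\|_W/W(x)$ and $1+x^2\le W(x)^2/\beta^2$. Therefore, for all $\eta$ and $\eta'$,
$$\|J_\eta-J_{\eta'}\|_W\le\big(\tfrac12+\beta^{-2}\|\delta_0-\pi\|_W\big)\|\eta-\eta'\|_W .$$

*Bias.* Let $Y\sim\eta^{\otimes N}$, $p:=\eta\{x\}$, $T:=m(Y)\{x\}$ and $u_x:=h_x(T)-h_x(p)$. Concavity and $\log s\le s-1$ give
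$$0\le-\mathbb Eu_x=\mathbb E\Big[T\log\frac{T+a_x}{p+a_x}\Big]\le\frac{\mathbb E[T(T-p)]}{p+a_x}\le\frac1N .$$
Thus (4) holds with $B_N=2/N$.

*Bias for blocks.* The hypothesis of [1, Theorem 3] also holds for every block size $q$. For $p>0$, chords of $h_x$ through $p$ have slopes in $[-1,\log(1/p)]$. Hence $\mathbb Eu_x^2\le p\max(1,\log^2p)/N\le1/N$. For $p=0$, we have $u_x=0$ almost surely.

Fix $x_1,\dots,x_q$ and a function $|f|\le1$ on $\mathbb R^q$. For $v\in\mathbb R^q$, put
$$F(v):=\bigotimes_{j=1}^q\Big[J_\eta(x_j,\cdot)+\tfrac12(m(Y)-\eta)+v_j(\delta_0-\pi)\Big](f).$$
Then $J_{m(Y)}^{\otimes q}f(x_1,\dots,x_q)=F(u_{x_1},\dots,u_{x_q})$. We expand this to first order about $v=0$. All factors are probability measures along the segment.

- The mean of $F(0)$ is within $q^2/N$ of $J_\eta^{\otimes q}f(x_1,\dots,x_q)$. Indeed, $q$ draws from $m(Y)$ are i.i.d. with law $\eta$ unless two indices coincide, which has probability at most $q^2/(2N)$.
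- Each $\partial_jF(0)$ is bounded by $2$ and changes by at most $2q/N$ when one $Y^i$ changes. By the scalar form of (7), its variance is at most $4q^2/N$. Cauchy-Schwarz then gives $|\mathbb E[u_{x_j}\partial_jF(0)]|\le(2+2q)/N$.
- The remainder is at most $2(\sum_j|u_{x_j}|)^2$, whose mean is at most $2q^2/N$.

The total bias is therefore at most $7q^2/N$.

*Lower bound.* Let $n\ge2$. With probability $\varepsilon/2$, the state $X_{n-1}^1$ is copied from a uniformly chosen auxiliary particle. Independently, with probability $1/2$, that particle stays in place at step $n$. Conditionally on both events, $X_{n-1}^1$ has law $\pi$ and $\eta_n^N\{X_{n-1}^1\}=1/N$ almost surely. Hence
$$\|\mu_n^N-\pi\|\ge\mu_n^N\{0\}\ge\frac{\varepsilon^2}4\int h_x(1/N)\,\pi(dx).$$
As $N\to\infty$, the quantity $Nh_x(1/N)$ increases to $\log(1+e^{x^2})\ge x^2$. Since $\int x^2\,\pi(dx)=\infty$, monotone convergence completes the proof. ∎
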